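# Heavy-Tailed Reference Estimation under Arbitrary Failure Geometries via an Expectation Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Blockwise estimators of reward references and sequence weights rely on a declared failure geometry, the family of index sets that may be corrupted. We determine the best possible accuracy for every geometry and every confidence level, up to polylogarithmic factors, when the observations have only a moment of order $\alpha\in(1,2]$. The answer is $p_\delta^{1-1/\alpha}$, where $p_\delta$ is a purely combinatorial covering threshold of the geometry. A min–max of medians-of-means attains this rate with constant $16$, even for dependent sequences. No estimator does substantially better, even for i.i.d. two-point observations. The lower bound follows from a theorem of Kahn–Kalai type for couplings: whenever no union bound separates two sparse product measures under a geometry, a slightly closer pair can be coupled so that all disagreements fall inside one corruptible set.

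## 1 Introduction

Group-relative policy optimization compresses a group of rewards into a reference, and a sequence of token log-ratios into a weight. Li et al. (2026) protect both statistics by blockwise robust estimation. Their guarantee covers $q$ arbitrary blocks and $s$ replacements in each remaining block. They observe that this protection needs $N\ge(2q+1)(2s+1)$ observations. Their simulations also show that the placement of a fixed number of corruptions can change the error greatly.

These observations raise a general question. Failures can follow bursts, shared graders, replicated workers, or overlapping combinations of these. Such patterns need not respect any partition. Which feature of a geometry determines the accuracy it permits? Can some other estimator do much better than blocks and medians?

This paper answers both questions for heavy-tailed observations. Its contributions are:

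- We define the *resolution* $p_\delta$ of a geometry by a weighted set-cover problem. The definition involves no distribution or estimator.
- We prove that the minimax error is $p_\delta^{1-1/\alpha}$ up to a polylogarithmic factor. The same number is the Hellinger threshold for robust testing.
- We prove the underlying coupling theorem for an arbitrary family of sets, with no symmetry or product structure.

## 2 Background: From Block Budgets to Failure Geometries

### 2.1 Observation model

A *failure geometry* is a nonempty family $\mathcal A$ of subsets of $[N]$. An adversary sees the clean vector $X\in\mathbb R^N$, chooses $A\in\mathcal A$, and replaces the coordinates in $A$ arbitrarily, possibly at random. The estimator knows $\mathcal A$ and sees the corrupted vector.

For $1<\alpha\le2$, the clean observations satisfy

$$
\mathbb E[X_j\mid X_{<j}]=\theta,\qquad \mathbb E\big[|X_j-\theta|^\alpha\mid X_{<j}\big]\le\sigma^\alpha. \tag{1}
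$$

Let $\varepsilon^{\rm dep}_\delta(\mathcal A)$ be the infimum of those $\varepsilon$ for which some estimator has $\mathbb P(|\widehat\theta-\theta|>\varepsilon)\le\delta$ for every $\theta$, every law satisfying (1), and every adversary. Define $\varepsilon^{\rm iid}_\delta(\mathcal A)$ in the same way, using only i.i.d. laws. Throughout, $0<\delta\le1/4$.

### 2.2 Limits of the classical lower bound

Two clean vectors can be corrupted into the same observation exactly when their disagreement set lies in a member of

$$
\mathcal B(\mathcal A)=\{A\cup A':A,A'\in\mathcal A\}.
$$

The classical lower bound compares the zero vector with a vector of rare large values. It applies when a random set of density $v$ is likely to lie in a member of $\mathcal B(\mathcal A)$, and it gives an error of order $\sigma v^{1-1/\alpha}$.

This can lose a polynomial factor. Take $g\ge8$ groups, each consisting of three replicas of length $n$, and let one replica fail in every group. A random set of density $v=2g^{-1/3}/n$ meets all three replicas of some group with probability at least $1-1/e$. The classical argument therefore stops near this density. Section 5 shows that the correct scale is $1/n$.

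## 3 Geometry-Adapted Reference Estimation

### 3.1 Resolution of a geometry

A family $\mathcal V$ *evades* $\mathcal B$ if every $B\in\mathcal B$ is disjoint from some $V\in\mathcal V$. Define

$$
\operatorname{cost}_p(\mathcal B)=\min_{\mathcal V\text{ evades }\mathcal B}\ \sum_{V\in\mathcal V}e^{-p|V|},
\qquad
p_\delta=\inf\{p>0:\operatorname{cost}_p(\mathcal B(\mathcal A))\le\delta\}. \tag{2}
$$

We always have $p_\delta\ge\log(1/\delta)/N$. The resolution is finite exactly when no two members of $\mathcal A$ cover $[N]$, and the infimum is then attained. For the two-level geometry with equal blocks, finiteness is the condition of Li et al.: at least $2q+1$ blocks of size at least $2s+1$.

### 3.2 Min–max median-of-means

Suppose $p_\delta\le1/6$, and let $\mathcal V$ attain (2). For each $V\in\mathcal V$, split its elements in increasing order into blocks of size $b=\lfloor1/(6p_\delta)\rfloor$, discarding the remainder. Let $m_V(x)$ be the median of the block means. Choose $V(A,A')=V(A',A)\in\mathcal V$ disjoint from $A\cup A'$, and set

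$$
\widehat\theta(x)=\min_{A\in\mathcal A}\ \max_{A'\in\mathcal A}\ m_{V(A,A')}(x). \tag{3}
$$

This map is monotone and translation equivariant. It uses neither $\sigma$ nor $\alpha$.

## 4 Theoretical Guarantees

Below, $N$ exceeds an absolute constant, $L=\log N$, and $C$ denotes an absolute constant.

**Theorem 4.1 (Minimax error of every geometry).** *If $p_\delta\le1/6$, then for every $1<\alpha\le2$,*

$$
\frac{\sigma\,p_\delta^{1-1/\alpha}}{L^{C}}\ \le\ \varepsilon^{\rm iid}_\delta(\mathcal A)\ \le\ \varepsilon^{\rm dep}_\delta(\mathcal A)\ \le\ 16\,\sigma\,p_\delta^{1-1/\alpha}.
$$

*The estimator (3) attains the upper bound. The lower bound uses two laws on a common two-point set.*

Under finite variance, $1/p_\delta$ is thus the effective sample size of the geometry. Independence improves the error by at most a polylogarithmic factor, which matters for token log-ratios. When they satisfy (1), the sequence weight $e^{\widehat\theta}$ is within a factor $\exp(16\sigma p_\delta^{1-1/\alpha})$ of $e^\theta$ with probability at least $1-\delta$.

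The lower bound rests on the following result.

**Theorem 4.2 (Expectation threshold for couplings).** *Let $\mathcal B$ be any nonempty family of subsets of $[N]$, let $N^{-2}\le p\le1$, and suppose $\operatorname{cost}_p(\mathcal B)\ge\delta$. There are $0<v'<v\le p$ with $v-v'\ge p/L^{C}$, and a coupling of $X\sim\mathrm{Ber}(v)^N$ and $Y\sim\mathrm{Ber}(v')^N$, such that*

$$
\mathbb P\big(\{j:X_j\ne Y_j\}\subseteq B\text{ for some }B\in\mathcal B\big)\ \ge\ \tfrac45\,\delta^{1/L^2}\ >\ 2\delta .
$$

The proof gives $C=262$ here, with no attempt at optimization. The replica example shows that $v'$ cannot be taken to be zero.

Write $h^2(P,Q)=1-\int\sqrt{dP\,dQ}$.

**Corollary 4.3 (Robust testing threshold).** *Suppose $p_\delta\le1$. Any two laws on any sample space with $h^2(P,Q)\ge p_\delta$ can be distinguished from $N$ i.i.d. samples corrupted according to $\mathcal A$, with both error probabilities at most $\delta$. Some pair with $h^2(P,Q)\ge p_\delta/L^C$ cannot.*

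The proof of Theorem 4.2 inserts points of a random $B\in\mathcal B$ into a sample while keeping the sample exactly i.i.d. The obstacle is that the sample reveals information about $B$. Once it shows that a site lies outside $B$, nothing can be inserted there. We therefore work in rounds, and publish only a heavily resampled copy of each round.

This first produces a sample whose points in $B$ meet every set in a prescribed collection. We use it to show that a sparse random restriction of $\mathcal B$ has resolution at least $L^{-C}$. On that restriction, hypercontractivity lets a second sequence of rounds complete the coupling.

## 5 Worked Geometries

Put $\lambda=\log(1/\delta)$. The following resolutions hold up to absolute constants.

| Geometry | $p_\delta$ |
|---|---|
| $M$ blocks of size $n$; $q$ arbitrary, and $s$ replacements in each other block ($4q\mid M$, $4s\mid n$) | $(q+sM+\lambda)/N$ |
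| $k$ bursts of total length at most $N/8$ ($16k\mid N$) | $(k+\lambda)/N$ |
| One of three length-$n$ replicas in each of $g$ groups | $1/n+\lambda/N$ |

For the upper bounds, use these evading families.

- **Blocks.** Merge the blocks into $4q$ equal groups and keep any $2q$ groups. Split each kept block into $4s$ equal cells and keep any $2s$ cells. This gives at most $2^{4q+2sM}$ sets of size $N/4$.
- **Bursts.** Split $[N]$ into $16k$ equal intervals. One pattern meets at most $4k$ of them, so use all unions of $8k$ intervals.
- **Replicas.** Use the $3^g$ selections of one replica per group.

For the lower bounds, suppose a random $A\in\mathcal A$ satisfies $\mathbb P(A\cap V=\emptyset)\le e^{-p|V|}$ for all $V$. A union bound gives $\operatorname{cost}_p\ge1$, so $p_\delta\ge p$. Taking $q$ or $k$ independent uniform points gives $q/N$ or $k/N$. Taking $s$ such points per block gives $s/n$. Taking a uniform replica in each group gives $1/(3n)$.

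## 6 Conclusion

One covering threshold governs heavy-tailed mean estimation under every failure geometry, and medians-of-means on suitable subsets are nearly optimal. The smallest power of $\log N$ in Theorem 4.1 remains open. The results are statistical: for a general geometry, computing (2) and (3) may take exponential time.

## Appendix A. Related Work

**Heavy-tailed estimation.** Median-of-means under low moments is analyzed by Bubeck et al. (2013), with matching lower bounds in Devroye et al. (2016). Lugosi and Mendelson (2021) obtain optimal finite-variance bounds when a fixed number of observations is corrupted. Peng et al. (2026) allow general star-shaped constraints on the mean under the same kind of adversary. Min–max constructions from medians-of-means appear in Lecué and Lerasle (2020). Our upper bound is an elementary use of these ideas. The main contribution is its converse.

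**Structured corruption.** Qiao and Valiant (2018) treat whole batches, Chaudhuri et al. (2025) treat unequal corruption probabilities, and Li et al. (2026) give an upper bound for two-level blocks. Arbitrary families of corruptible sets, and the condition that no two cover everything, come from secure computation (Hirt and Maurer, 2000).

**Thresholds.** The sum in (2) is the expectation-threshold cost of Kahn and Kalai (2007), at density $e^{-p}$, for the complements of the members of $\mathcal B$. Lemma C.1 is the associated duality of Talagrand (2010). The theorems of Frankston et al. (2021) and Park and Pham (2024) multiply the density by a logarithm, so they say nothing when $e^{-p}$ is near one. Theorem 4.2 addresses that regime.

**Techniques.** Iteration on a shrinking remainder is familiar from those threshold proofs. The greedy fingerprints follow the container method (Balogh et al., 2015; Saxton and Thomason, 2015). Proposition B.2 is a transference statement in the spirit of Conlon and Gowers (2016) and Schacht (2016). Bounding expansion coefficients by Markov's polynomial inequality follows the polynomial method, as in Chen et al. (2024).

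## Appendix B. Detailed Theoretical Statements

We identify sets with indicator vectors. Inequalities between powers of $L$ hold for large $N$, and $o(1)$ depends only on $N$.

Call a random set $B$ *$(p,t)$-pervasive* if

$$
\mathbb P(B\cap V=\emptyset)\le e^{t-p|V|}\qquad\text{for every }V\subseteq[N].
$$

A family is $(p,t)$-pervasive if it has such a random member. Fix $N^{-2}\le p\le1$ and $t\ge2L$, and put

$$
R=\lceil L\rceil,\qquad a=1-(1-p/L^{10})^R\in[p/L^{10},\,p/L^8],\qquad\beta=L^{-82}.
$$

**Proposition B.1 (Planting).** *Let $B$ be $(p,t)$-pervasive, and let $\sum_{V\in\mathcal V}e^{-p|V|/L^{30}}\le e^{-t}$. Then $B$ can be coupled with $\eta\sim\mathrm{Ber}(a)^N$ so that, with probability $1-o(1)$,*

$$
|V\cap\eta\cap B|\ge a|V|/L^{15}\qquad\text{for all }V\in\mathcal V .
$$

**Proposition B.2 (Transference).** *Let $\mathcal B$ be $(p,t)$-pervasive and $T\sim\mathrm{Ber}(a)^N$. With probability $1-o(1)$, the family $\mathcal B_T=\{B\cup T^c:B\in\mathcal B\}$ is $(\beta,2t)$-pervasive.*

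**Proposition B.3 (Dense coupling).** *There are $u>u'>0$, depending only on $N$, with $u-u'\ge L^{-251}/2$ and the following property. Every $(\beta,2t)$-pervasive $B$ can be coupled with $X\sim\mathrm{Ber}(u)^N$ and $Y\sim\mathrm{Ber}(u')^N$ so that*

$$
\mathbb E\,|\{j\notin B:X_j\ne Y_j\}|\le t/L^2 .
$$

## Appendix C. Proofs for Duality, Insertion, and Resampling

### C.1 Duality

**Lemma C.1.** *If $\operatorname{cost}_p(\mathcal B)\ge e^{-s}$, then $\mathcal B$ is $(p,s+\log(N+1))$-pervasive.*

*Proof.* The optimum of a weighted set-cover problem with $M$ elements is at most $1+\log M$ times its fractional optimum (Chvátal, 1979). Here $M=|\mathcal B|\le2^N$. Linear programming duality therefore gives $y_B\ge0$ with

$$
\sum_By_B\ge\frac{e^{-s}}{N+1},\qquad \sum_{B:\,B\cap V=\emptyset}y_B\le e^{-p|V|}\quad\text{for all }V.
$$

Normalize $y$. ∎

### C.2 One round of insertion

Let $(B,K)$ be a pair of random sets, and call $K$ the *demand*. Fix $0<q\le1/2$. Visit $j=1,\dots,N$ in order while keeping a record. Let $b_j$ and $\pi_j$ be the probabilities of $j\in B$ and $j\in K\setminus B$, given the record so far. Let $\zeta_j$ be a fresh $\mathrm{Ber}(q)$ bit.

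Call $j$ *dead* if $b_j<q$ and $\pi_j>0$. In that case set $\xi_j=\zeta_j$, and record both $\xi_j$ and $\mathbf 1\{j\in B\}$. Otherwise record only

$$
\xi_j=\begin{cases}0,&j\in K\setminus B,\\ \zeta_j,&j\notin K\cup B,\\ \text{a fresh }\mathrm{Ber}(x_j)\text{ bit},&j\in B,\end{cases}
\qquad x_j=q\Big(1+\frac{\pi_j}{b_j}\Big)\le1 .
$$

Let $D$ be the set of dead sites. Sites in $K\setminus D$ are *served*. A served site outside $B$ has $\xi_j=0$.

**Lemma C.2.** *Each $\xi_j$ is $\mathrm{Ber}(q)$ given the preceding record. The record determines $D\setminus B$, and $\mathbb E|D\setminus B|\ge\mathbb E|D|/2$. With $\ell=q\log(e/q)$,*

$$
I(\mathrm{record};B,K)\le\ell\,(2\,\mathbb E|K|+\mathbb E|D|).
$$

*Proof.* At a site that is not dead, $q(1-b_j-\pi_j)+b_jx_j=q$. A dead site lies outside $B$ with conditional probability at least $1/2$. This proves the first assertions.

Now apply the chain rule for information. A dead step contributes the entropy of $\mathrm{Ber}(b_j)$, which is at most $\ell$. Writing $\mathrm{kl}$ for binary relative entropy, any other step contributes

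$$
\pi_j\,\mathrm{kl}(0\|q)+b_j\,\mathrm{kl}(x_j\|q)\le2q\pi_j+b_j\frac{x_j-q}{1-q}\log\frac1q\le2\ell\pi_j ,
$$

by convexity of $\mathrm{kl}(\cdot\|q)$ on $[q,1]$. Finally, $\sum_j\mathbb E\pi_j\le\mathbb E|K|$. ∎

### C.3 Rare events under resampling

Given $\xi\sim\mathrm{Ber}(q)^N$, let $\mathsf N_\rho\xi$ independently *keep* each coordinate with probability $\rho$ and otherwise resample it from $\mathrm{Ber}(q)$. This kernel is reversible, and its output is independent of the set of kept coordinates. The orthogonal expansion by degree gives

$$
\mathbb E[g(\xi)h(\mathsf N_\rho\xi)]=\sum_i\rho^i\langle g^{=i},h^{=i}\rangle .
$$

**Lemma C.3.** *Let $q\ge N^{-3}$ and $L^3\le m\le\Delta$. Let $\varphi(\rho)=\sum_s\mathbb E[g_s(\xi)h_s(\mathsf N_\rho\xi)]$ be a finite sum with $g_s,h_s\ge0$ and $\sum_s\|g_s\|_\infty\|h_s\|_\infty\le e^\Delta$. If $\varphi\le1$ on $[0,1]$ and $\varphi(0)\le e^{-m}$, then*

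$$
\varphi(\rho)\le e^{-m/L^2}\qquad\text{for }0\le\rho\le\frac{m^2}{\Delta^2L^3}.
$$

*Proof.* Write $\varphi(\rho)=\sum_ic_i\rho^i$, and put $k=m/(8L)$ and $d=\lceil2\Delta\rceil$. We bound three ranges of degrees.

For complex $|\rho|\le N^{-4}$, the resampling kernel divided by its value at $\rho=0$ has modulus at most $(1+|\rho|/q)^N\le e$. Nonnegativity gives $|\varphi|\le e^{1-m}$ on this disc. Cauchy's estimate then gives $|c_i|\le e^{1-m}N^{4i}$. Degrees $i\le k$ contribute at most $2e^{1-m/2}$ on $[0,1/2]$.

By Cauchy–Schwarz, $\sum_i|c_i|\le e^\Delta$. Degrees $i>d$ therefore contribute at most $e^\Delta2^{-d}\le e^{-m/3}$ on $[0,1/2]$.

The truncation $P$ of $\varphi$ to degree $d$ is consequently bounded by $2$ on $[0,1/2]$. V. A. Markov's inequality on this interval states that $\|P^{(i)}\|_\infty\le(4d^2)^i\|P\|_\infty/(2i-1)!!$. Hence $|c_i|\le2(2ed/i)^{2i}$. For $k<i\le d$ and $\rho$ in the stated range,

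$$
(2ed/i)^2\rho\le(48e)^2/L\le1/e .
$$

These degrees contribute at most $4e^{-k}$. The three contributions sum to at most $e^{-m/L^2}$. ∎

## Appendix D. Proofs for Planting and Transference

### D.1 Proof of Proposition B.1

Set $q=p/L^{10}$, $\rho=L^{-12}$ and $\gamma=L^{-2}$. Every $V\in\mathcal V$ has $p|V|\ge L^{30}t$.

**Envelopes.** For $D\subseteq[N]$, build $H(D)$ by a fixed greedy rule. Start from $H=\emptyset$. While some $V\in\mathcal V$ has $|(V\cap D)\setminus H|\ge|V|/(4R)$, add $V$ to $H$. The added sets have total size at most $4R|H(D)\cap D|$. In particular, $|H(D)|\le4R|D|$.

Let $\mathcal H$ be the family of nonempty outputs. Since $4R\le L^2$,

$$
\sum_{H\in\mathcal H}e^{-p|H|/L^{28}}\le\sum_{k\ge1}\Big(\sum_{V\in\mathcal V}e^{-p|V|/L^{30}}\Big)^k\le2N^{-2}. \tag{4}
$$

**Rounds.** Put $D_0=[N]$ and $H_r=H(D_{r-1})$. In round $r\le R$, run the procedure of Section C.2 with demand $H_r$, using the conditional law of $B$ given $(Z^{<r},H_r)$. It produces $\xi^r$ and a dead set $D_r\subseteq H_r$. Publish $Z^r=\mathsf N_\rho\xi^r$.

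Given $Z^{<r}$, the vector $\xi^r$ has law $\mathrm{Ber}(q)^N$. The $Z^r$ are therefore independent, and $\eta=\bigcup_{r\le R}Z^r$ has law $\mathrm{Ber}(a)^N$.

**Fingerprints.** Fix $H\in\mathcal H$ and put $f=f_H=\lceil p|H|/L^4\rceil$. Call $U\subseteq H$ *large* if $|U|\ge\gamma|H|$. We claim there is $F_H\subseteq B$ of size at most $f$, generated from $B$ and independent randomness, such that

$$
\mathbb P(F_H\cap U=\emptyset)\le2e^{-\gamma f/2}\qquad\text{for every large }U. \tag{5}
$$

By the finite minimax theorem, it suffices to achieve this bound on average for an arbitrary random large $U$ independent of $B$. Given a set $F$, define

$$
C(F)=\{j:\mathbb P(j\in U\mid U\cap F=\emptyset)\ge\gamma/2\}.
$$

Then $|C(F)|\ge\gamma|H|/2$. Starting from $F=\emptyset$, add an element of $B\cap C(F)$ up to $f$ times. Stop early if $U$ already meets $F$ almost surely.

The probability that a required element does not exist is at most $N^fe^{t-p\gamma|H|/2}\le e^{-\gamma f/2}$. Otherwise $U$ misses $F$ with conditional probability at most $(1-\gamma/2)^f$. This proves (5).

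**The published vectors reveal little about fingerprints.** Fix $H$ and $r$, condition on $Z^{<r}$, and put $m=\gamma f/(8R)$. The variable $F_H$ has at most $N^{2f}$ values. Those of probability below $N^{-3f}$ have total probability at most $N^{-f}$.

For any other value $F$, let $E_F$ be the set of values of $Z^r$ that raise its probability by a factor exceeding $e^m$. Markov's inequality gives $\mathbb P(Z^r\in E_F)\le e^{-m}$. Apply Lemma C.3 with

$$
g=\frac{\mathbb P(F_H=F\mid\xi^r)}{\mathbb P(F_H=F)},\qquad h=\mathbf 1_{E_F},\qquad\Delta=3fL .
$$

Here $m\ge L^3$ and $m/\Delta\ge1/(48L^4)$, so our $\rho$ is allowed. We obtain $\mathbb P(Z^r\in E_F\mid F_H=F)\le e^{-m/L^2}$.

Call $H$ *typical at time $r$* if the posterior probability of the realized $F_H$ given $Z^{<r}$ is at most $e^{\gamma f/8}$ times its prior probability. Multiplying the factors over rounds, typicality fails with probability at most

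$$
R\big(N^{-f}+e^{-m/L^2}\big)\le e^{-p|H|/L^{10}}.
$$

By (4), all $H\in\mathcal H$ are typical at time $r$ except with probability $2N^{-2}$. By (5), every fixed $H$ and large $U$ satisfy

$$
\mathbb P(B\cap U=\emptyset,\ H\text{ typical}\mid Z^{<r})\le2e^{\gamma f/8-\gamma f/2}\le e^{-\gamma f/4}. \tag{6}
$$

**The envelopes shrink.** Put $U_r=D_r\setminus B$ and $\Xi=(B,(F_H)_H)$. By (4), the entropy of $H_r$ is at most $p\,\mathbb E|H_r|/L^{28}+1$. Given $(Z^{<r},H_r)$, the round depends on $\Xi$ only through $B$. Lemma C.2, with $\ell\le4p/L^9$, therefore gives

$$
I(\Xi;H_r,U_r\mid Z^{<r})\le13p\,\mathbb E|H_r|/L^9+1 .
$$

Let $\mathcal E$ be the event that $H_r$ is nonempty and typical, and $U_r$ is large and disjoint from $B$. Put $\psi=\gamma f_{H_r}/4$ on $\mathcal E$, and $\psi=0$ elsewhere.

If $\Xi$ and $(H_r,U_r)$ were independent given $Z^{<r}$, (6) would give $\mathbb Ee^\psi\le2$. The variational formula for relative entropy thus bounds the actual $\mathbb E\psi$ by the displayed information plus $\log2$. Hence

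$$
\mathbb E[|H_r|\mathbf 1_{\mathcal E}]\le52\,\mathbb E|H_r|/L^3+8L^6/p .
$$

Outside $\mathcal E$, either $|U_r|\le\gamma|H_r|$ or some $H$ is atypical. Therefore

$$
\mathbb E|U_r|\le2\,\mathbb E|H_r|/L^2+9L^6/p,\qquad
\mathbb E|H_{r+1}|\le8R\,\mathbb E|U_r|\le e^{-1}\mathbb E|H_r|+L^8/p .
$$

It follows that $\mathbb E|H_{R+1}|\le3L^8/p$. A nonempty envelope has size at least $L^{30}/p$, so $H_{R+1}=\emptyset$ with probability $1-o(1)$.

**Counting inserted points.** Suppose $H_{R+1}=\emptyset$, and take $V\in\mathcal V$. A site of $V$ that is never served lies in $D_{r-1}\setminus H_r$ for some $r\le R+1$. There are at most $(R+1)|V|/(4R)\le|V|/2$ such sites. Some round therefore serves at least $|V|/(2R)$ sites of $V$.

Within a round, service is decided before the site's bit is drawn. Each served site has $\xi^r_j=1$ and is kept with conditional probability $q\rho$. It then belongs to $\eta\cap B$.

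By Chernoff's bound, the probability that a given round serves this many sites but yields fewer than $q\rho|V|/(4R)$ such points is at most $e^{-q\rho|V|/(16R)}\le e^{-p|V|/L^{24}}$. Summing over $V$ and the rounds gives at most $Re^{-t}=o(1)$. Finally, $q\rho/(4R)\ge a/L^{15}$. ∎

### D.2 Proof of Proposition B.2

Call $T$ *bad* if $\operatorname{cost}_\beta(\mathcal B_T)<e^{-t}$. By Lemma C.1, it suffices to show that $T$ is bad with probability $o(1)$.

For each bad $T$, fix a minimizing family. Its members are subsets of $T$, and it evades $\mathcal B$. Let $\mathcal U_n(T)$ consist of its members of size $n$, and let $\mathcal U_n(T)$ be empty when $T$ is not bad. Then $|\mathcal U_n(T)|\le e^{\beta n}$, and only sizes $n\ge L^{82}t$ occur.

**Sampling short sequences.** Fix a size $n$ that occurs, and put

$$
f=\lfloor n/L^{60}\rfloor\ge L^{23},\qquad c=L^{-17},\qquad\kappa=L^{-19}.
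$$

When $\mathcal U_n(T)\ne\emptyset$, draw $U$ uniformly from it. Then draw a uniform sequence $J$ of $f$ distinct elements of $U$.

For a sequence $P$, let $\nu(P)$ be the probability that $J$ is defined and begins with $P$. Let $w_P(j)=\nu(Pj)/\nu(P)$ be the law of the next element. These quantities depend only on the law of $T$, so they are fixed before any coupling with $B$ is chosen.

Call $P$ *likely* if $\nu(P)\ge N^{-2f}$. Call a step from $P$ to $Pj$ *heavy* if $w_P(j)>4a/n$.

For a likely proper prefix $P$, the law of $T$ given $P$ has density at most $N^{2f}$ with respect to $\mathrm{Ber}(a)^N$. Its marginals $x_j$ thus satisfy $\sum_j\mathrm{kl}(x_j\|a)\le2fL$. Also $w_P(j)\le2x_j/n$. A heavy step consequently has $x_j>2a$, and then $\mathrm{kl}(x_j\|a)\ge x_j/6$. We conclude that

$$
\sum_{j\text{ heavy}}w_P(j)\le24fL/n\le24L^{-59}. \tag{7}
$$

Call a full sequence *regular* if it is likely and has at most $\kappa f$ heavy steps. With $k=\lfloor\kappa f\rfloor+1$, (7) gives

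$$
\mathbb P(J\text{ is defined and irregular})\le N^{-f}+\binom fk(24L^{-59})^k\le2e^{-\kappa f}. \tag{8}
$$

**Choosing the coupling.** For each likely proper prefix $P$, let $\bar w_P$ be $w_P$ with its heavy entries set to zero. Its mass is at least $1/2$. By the harmonic sum, there is an $i$ for which the $i$th largest entry is at least $1/(4Li)$. Let $V_P$ be the set of positions of the $i$ largest entries.

Entries of $\bar w_P$ are at most $4a/n$, so $p|V_P|\ge pn/(16aL)\ge n$. There are at most $N^f$ prefixes for each $n$. Consequently,

$$
\sum_n\sum_Pe^{-p|V_P|/L^{30}}\le\sum_n e^{n/L^{59}-n/L^{30}}\le e^{-t}.
$$

Apply Proposition B.1 to all these sets at once, with a $(p,t)$-pervasive $B\in\mathcal B$. With probability $1-o(1)$, every such prefix satisfies $\bar w_P(\eta\cap B)\ge a/(4L^{16})$.

Chernoff's bound gives $\mathbb P(\bar w_P(\eta)>(1+c)a)\le e^{-c^2n/12}$, and these probabilities sum to $o(1)$. Hence there is an event $\mathcal G$ of probability $1-o(1)$, determined by $(B,\eta)$, on which

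$$
\bar w_P(\eta\setminus B)\le(1-c)a\qquad\text{for all }n\text{ and all likely proper prefixes }P.
$$

On $\mathcal G$, fix the positions of the heavy steps of a sequence, and sum over its entries from last to first. Each heavy step contributes at most $1$, and each other step at most $(1-c)a$. Therefore

$$
\sum_{P\text{ regular},\ P\subseteq\eta\setminus B}\frac{\nu(P)}{a^f}\le N^{\kappa f}a^{-\kappa f}(1-c)^{(1-\kappa)f}\le e^{-cf/2}. \tag{9}
$$

**Resampling.** Realize $T$ as $\mathsf N_\rho\eta$, and draw $(U,J)$ from $T$ with independent randomness. For regular $P$, define

$$
g_P(x)=\mathbb P(\mathcal G,\ P\cap B=\emptyset\mid\eta=x\cup P),\qquad h_P(z)=a^f\,\mathbb P(J=P\mid T=z\cup P).
$$

Let $\varphi(\rho)=\sum_{P\text{ regular}}\mathbb E[g_P(\eta)h_P(\mathsf N_\rho\eta)]$. Conditioning on the coordinates in $P$ shows that

$$
\rho^f\varphi(\rho)=\mathbb P(\mathcal G,\ J\text{ regular},\ J\cap B=\emptyset,\ \text{all of }J\text{ kept}). \tag{10}
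$$

Since $\mathbb Eh_P=\nu(P)$, we have $\varphi\le1$ on $[0,1]$. By (9), $\varphi(0)\le e^{-cf/2}$. Lemma C.3 applies with $m=cf/2$ and $\Delta=fL$. Taking $\rho=L^{-40}$ gives $\varphi(\rho)\le e^{-\kappa f/2}$.

The kept coordinates are independent of $(T,U,J)$. Thus (8) and (10) yield

$$
\mathbb P(\mathcal G,\ J\cap B=\emptyset,\ \text{all of }J\text{ kept})\le3\rho^fe^{-\kappa f/2}.
$$

The probability that $U$ is defined and has fewer than $(1-L^{-20})\rho n$ kept points is at most $e^{-n/(2L^{80})}$. If it has at least that many, all of $J$ is kept with conditional probability at least $[(1-2L^{-20})\rho]^f$. Hence

$$
\mathbb P(\mathcal G,\ U\cap B=\emptyset)\le e^{-n/(2L^{80})}+3e^{4f/L^{20}-f/(2L^{19})}\le e^{-n/L^{81}}.
$$

If $T$ is bad, then $B$ misses a member of some $\mathcal U_n(T)$. That member is drawn with probability at least $e^{-\beta n}$. We conclude that

$$
\mathbb P(T\text{ bad})\le\mathbb P(\mathcal G^c)+\sum_{L^{82}t\le n\le N}e^{n/L^{82}-n/L^{81}}=o(1).\qquad∎
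$$

## Appendix E. Proofs for Coupling and Minimax Error

### E.1 Proof of Proposition B.3

Set $q=L^{-83}$, $s=L^{85}$ and $\rho=q/s$. Start with demand $K_1=[N]$. In round $r\le R$, run the procedure of Section C.2 using the conditional law of $(B,K_r)$ given $Z^{<r}$. Publish $Z^r=\mathsf N_\rho\xi^r$, and put $K_{r+1}=K_r\cap D_r$.

As before, the $Z^r$ are independent. Their union $X$ has law $\mathrm{Ber}(u)^N$, where $u=1-(1-q)^R$.

**The posterior stays pervasive.** The general hypercontractivity theorem (O'Donnell, 2014, Chapter 10) states that $\mathsf N_{\rho'}$ contracts $L^{s/(s-1)}$ into $L^2$, and $L^2$ into $L^s$, whenever $\rho'\le(s-1)^{-1/2}q^{1/2-1/s}$. Applying it twice with $\rho'=\sqrt\rho$ gives

$$
\|\mathsf N_\rho g\|_s\le(\mathbb Eg)^{1-1/s}\qquad\text{for }0\le g\le1 .
$$

Condition on $Z^{<r}$, and take $g(x)=\mathbb P(B\cap V=\emptyset\mid\xi^r=x)$. By reversibility and Markov's inequality,

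$$
\mathbb P(B\cap V=\emptyset\mid Z^{\le r})\le N^{3|V|/s}\,\mathbb P(B\cap V=\emptyset\mid Z^{<r})^{1-1/s},
$$

except with probability $N^{-3|V|}$. These exceptional probabilities sum to at most $2N^{-2}$ over nonempty $V$.

Outside the exceptions, a round reduces the first pervasiveness parameter by at most $4L/s=4\beta/L^2$. Thus all the posteriors are $(\beta/2,2t)$-pervasive, except with probability $2R/N^2$.

**The demand shrinks.** Condition on a past with such a posterior. The set $U=D_r\setminus B$ is disjoint from $B$. The law of $B$ given $U$ therefore has relative entropy at least $\beta|U|/2-2t$ from that posterior. Lemma C.2 gives

$$
\frac\beta4\,\mathbb E|D_r|-2t\le I(U;B)\le\ell\,(2\,\mathbb E|K_r|+\mathbb E|D_r|),\qquad\ell=o(\beta).
$$

Averaging over all pasts yields $\mathbb E|K_{r+1}|\le\mathbb E|K_r|/4+10t/\beta$. Hence $\mathbb E|K_{R+1}|\le15t/\beta$.

**The second product vector.** A *packet* consists of a bit $\zeta\sim\mathrm{Ber}(q)$, a keep flag, and a resampling bit. Its *ordinary output* is the result of resampling $\zeta$. Its *reduced output* is the result with $\zeta$ replaced by zero. These outputs have means $q$ and $q(1-\rho)$, and they differ with probability $q\rho$.

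Give every site $R$ independent packets, one of them designated special. Use the special packet in the round in which the site is served, or in the last round if it is still unused. Use the other packets in order in the remaining rounds.

A site is served at most once, and each choice is made before the chosen packet is inspected. This implementation therefore leaves the law of the procedure unchanged.

Let $Y_j$ be the maximum of the special packet's reduced output and the other packets' ordinary outputs. Then $Y\sim\mathrm{Ber}(u')^N$, where

$$
u-u'=(1-q)^{R-1}q\rho\ge L^{-251}/2 .
$$

If $j\notin B$ is served, then $X_j=Y_j$. If $j\notin B$ is never served, a disagreement requires the two outputs of its special packet to differ. Membership in $K_{R+1}$ is decided before that packet is inspected. The expected number of disagreements outside $B$ is therefore at most $q\rho\,\mathbb E|K_{R+1}|\le t/L^2$. ∎

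### E.2 Proof of Theorem 4.2

By Lemma C.1, $\mathcal B$ is $(p,t)$-pervasive with $t=2L+\log(1/\delta)$. Draw $T\sim\mathrm{Ber}(a)^N$. By Proposition B.2, the family $\mathcal B_T$ is $(\beta,2t)$-pervasive with probability $1-o(1)$.

When this happens, draw $(X',Y')$ from Proposition B.3, using a pervasive random member $B\cup T^c$. Otherwise draw $X'$ and $Y'$ independently with the same marginals. Each of $X'$ and $Y'$ is then independent of $T$.

Draw an independent $W\sim\mathrm{Ber}(1/2)^N$, and put $X=X'\cap T\cap W$ and $Y=Y'\cap T\cap W$. These are product vectors with parameters $v=au/2\le p$ and $v'=au'/2$. Moreover, $v-v'\ge p/L^{262}$.

Let $M$ count the disagreements of $X'$ and $Y'$ in $T\setminus B$. Intersecting with $W$ removes all of them with probability $2^{-M}$. By Jensen's inequality, $X$ and $Y$ agree outside a member of $\mathcal B$ with probability at least

$$
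(1-o(1))\,2^{-t/L^2}\ge\tfrac45\delta^{1/L^2}>2\delta.\qquad∎
$$

### E.3 Proof of Theorem 4.1

**Upper bound.** Write $p=p_\delta$ and $\varepsilon=16\sigma p^{1-1/\alpha}$. For martingale differences $d_j$, the von Bahr–Esseen inequality states that $\mathbb E|\sum_jd_j|^\alpha\le2\sum_j\mathbb E|d_j|^\alpha$. Given the earlier blocks, a clean block mean therefore errs by more than $\varepsilon$ with probability at most

$$
2\sigma^\alpha b^{1-\alpha}/\varepsilon^\alpha\le1/8,
$$

since $b\ge1/(12p)$.

Each $V\in\mathcal V$ has $|V|\ge1/p$, so it contains $k\ge3p|V|$ blocks. Its median errs by more than $\varepsilon$ with probability at most $2^k8^{-k/2}\le e^{-p|V|}$. By (2), all clean medians are within $\varepsilon$ of $\theta$ with probability at least $1-\delta$.

On this event, let $A_*$ be the corrupted set. Every $V(A_*,A)$ is untouched. Choosing $A=A_*$ in (3) gives $\widehat\theta\le\theta+\varepsilon$. Choosing $A'=A_*$ gives $\widehat\theta\ge\theta-\varepsilon$.

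**Lower bound.** Apply Theorem 4.2 to $\mathcal B(\mathcal A)$ with $p=p_\delta/2$. Multiply both vectors by $z=\sigma p_\delta^{-1/\alpha}$. A $\mathrm{Ber}(v)$ variable has central $\alpha$th moment at most $2v\le p_\delta$, so both scaled laws satisfy (1). Their means differ by at least $\sigma p_\delta^{1-1/\alpha}/(2L^{262})$.

When $X$ and $Y$ agree outside some $A\cup A'$, form the vector equal to $zX$ on $A$ and to $zY$ elsewhere. It differs from $zY$ only on $A$, and from $zX$ only on $A'$. Let both adversaries present this vector, and otherwise leave the data unchanged. Each adversary can do so by sampling the coupling conditionally on its clean vector.

The two observations coincide with probability exceeding $2\delta$. Under one of the two laws, any estimator therefore errs by at least half the mean difference with probability exceeding $\delta$. ∎

### E.4 Proof of Corollary 4.3

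Suppose $h^2(P,Q)\ge p_\delta$. The likelihood-ratio test on a clean set $V$ has each error probability at most $(1-h^2)^{|V|}\le e^{-p_\delta|V|}$. Use these $\{0,1\}$-valued tests in place of $m_V$ in (3). The same union bound proves the first claim.

For the second claim, apply Theorem 4.2 with $p=p_\delta/2$, and use the adversaries of Section E.3. The resulting Bernoulli laws satisfy

$$
h^2\ge\frac{(v-v')^2}{8v}\ge\frac{p_\delta}{16L^{524}},
$$

and the two error probabilities of every test sum to more than $2\delta$. ∎
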